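# With Choice of Technique, It Is Undecidable Whether All Competitive Programs Are Optimal

Claude

*Autonomous unpublished manuscript*

In a productive Leontief growth model with labor and one process for each good, competitive programs are known to be optimal under standard assumptions on preferences, so that no transversality condition is needed. The principal result of this paper is that, once a good may have two processes, no algorithm can decide whether this remains true. The result holds with no joint production, one primary factor, and a fixed productive input matrix; only the rational labor coefficients vary. It holds for each continuous, concave and strictly increasing welfare function, each strictly positive initial stock, and each discount factor, with strict concavity required in the undiscounted case. The proof rests on an exact criterion for the optimality of all competitive programs which refers to the technology alone.

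*Keywords:* competitive programs, transversality condition, choice of technique, intertemporal decentralization, undecidability.

*JEL classification:* C61, D90, O41.

## 1 Introduction

An economy with no terminal date can maximize profit and utility in every period and still accumulate too much capital. This has been understood since Malinvaud (1953). The usual remedy is a transversality condition on the value of stocks in the distant future, but it is not clear which agent is to enforce it (see Koopmans, 1957). One may replace it by a period-by-period comparison with a stationary optimal program (Brock and Majumdar, 1988; Dasgupta and Mitra, 1988), though this too asks more of agents than price-taking behavior.

Dasgupta and Mitra (1999a) discovered that some economies need no remedy. In a productive Leontief model with labor, their assumptions on preferences ensure that every competitive program is optimal. Dasgupta and Mitra (1999b) extended this to technologies satisfying a "reachability" condition, and gave an example in which both the condition and the conclusion fail. Their work raises a basic question for the theory of decentralization: given a technology, how does one tell whether myopic competition suffices?

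The natural place to look for an answer is the Leontief model with choice of technique. It has finitely many linear processes, no joint production, and one primary factor, and its steady states are governed by the nonsubstitution theorem (see Mirrlees, 1969). One might expect a test of the Hawkins–Simon type, or a test based on stationary or periodic programs.

Our principal result (Theorem 3) is that no test exists. We construct one productive input matrix, with at most two processes for each good and one produced input for each process. No algorithm can determine, from the rational labor coefficients of these processes, whether all competitive programs are optimal. The welfare function (continuous, concave and strictly increasing, and strictly concave if there is no discounting), the discount factor, and the strictly positive initial stock may be fixed in advance in any way. We also find technologies in which non-optimal competitive programs exist, but none of them approaches a steady state or a cycle.

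The proof has two parts. First, we show that all competitive programs are optimal exactly when the technology admits no arbitrarily long "sterile" plans, in which profit-maximizing production leaves nothing for consumption (Theorem 1). This holds for every productive rational technology of our class; in the undiscounted case the technique that minimizes labor values must be unique. The sufficiency half is in the spirit of Dasgupta and Mitra (1999a, b). The necessity half produces a non-optimal competitive program for *each* admissible specification of preferences. Second, we build technologies whose sterile plans carry out the computations of a given Turing machine (Theorem 2 and Lemma 3).

Several ingredients come from earlier work. The source of undecidability is a theorem of Hooper (1966). The coding of machines by piecewise affine maps is due to Moore (1990) and Koiran et al. (1994), and it was combined with Hooper's theorem by Blondel et al. (2001). Löfberg (2026) has recently carried undecidability of this kind over to the stability of model predictive control. Our use of rapidly growing wages to support prescribed dynamics is a time-reversed relative of the use of heavy discounting by Boldrin and Montrucchio (1986).

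The obstacle here is convexity. Processes can be mixed, and we must control all competitive programs, including those which mix them. Indeed, the existence of an infinite *feasible* path through a rational polyhedron is decidable (Karimov et al., 2026). Our construction therefore works through prices: the computation is enforced by processes which are unused in the long run, but which must not become profitable.

Sect. 2 describes the model. Sect. 3 states the results, gives the construction, and explains the reasoning informally. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 The Model

For vectors, $x>y$ means $x\ge y$ and $x\ne y$, and $x\gg y$ means strict inequality in every coordinate. We write $\|\cdot\|$ for the sum norm and $e$ for a vector of ones.

There are $n$ goods and $m$ processes, and one unit of labor is available in each period. At unit level, process $k$ uses the bundle $a_k$ and $b_k$ units of labor, and yields one unit of good $j(k)$ a period later. Let $A$ be the matrix with columns $a_k$, and $J$ the matrix whose $k$-th column is the $j(k)$-th unit vector. Put
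$$Z=\{z\in\mathbf R^m_+ : bz\le1\},\qquad \Omega=\{(x,y): x\ge Az,\ y=Jz\text{ for some }z\in Z\}.$$
The welfare function is $u$, the discount factor is $\delta$, and the initial stock is $\tilde y$.

*Assumption 1:* $A$ and $b$ are rational, $a_k>0$ for every $k$, and $b\gg0$.

*Assumption 2:* The technology is productive: $Jz\gg Az$ for some $z\ge0$.

*Assumption 3:* $u:\mathbf R^n_+\to\mathbf R$ is continuous and concave, $u(0)=0$, and $u(c')>u(c)$ whenever $c'>c$. Further, $\tilde y\gg0$ and $0<\delta\le1$. If $\delta=1$, then $u$ is strictly concave.

A *technique* $S$ consists of one process for each good. Its coefficients are denoted by $A_S$ and $b_S$. The technology is *regular* if there are a technique $S$ and a vector $v\gg0$ such that $v_{j(k)}\le va_k+b_k$ for all $k$, with equality exactly for $k\in S$. Thus $v$ is the vector of labor values, and only one technique attains them.

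*Assumption 4:* If $\delta=1$, the technology is regular.

With one process for each good, regularity follows from productivity. Assumptions 1–4 are maintained throughout. We fix a rational $\hat z\ge0$ and a number $\lambda\in(0,1)$, which can be computed from the technology, such that
$$\hat y\equiv J\hat z\gg0,\qquad A\hat z\le\lambda\hat y,\qquad b\hat z\le 1/2. \tag{1}$$

### 2.2 Programs

A *program* from $\tilde y$ is a sequence $\langle x(t),y(t),c(t)\rangle$ with $y(0)=\tilde y$, $(x(t),y(t+1))\in\Omega$, and $c(t)=y(t)-x(t)\ge0$ for $t\ge0$. With it we associate activity vectors $z(t)\in Z$ such that $Az(t)\le x(t)$ and $Jz(t)=y(t+1)$. A good $j$ is *present* at date $t$ if $y_j(t)>0$. A program is *asymptotically periodic* if $y(t)$ differs from some periodic sequence by a term converging to zero.

### 2.3 Optimal and Competitive Programs

A program is *optimal* if
$$\limsup_{T\to\infty}\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le0$$
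for the consumption sequence $\langle c'(t)\rangle$ of every program from the same stock. It is *competitive*, at present-value prices $p(t)\ge0$, if for all $t\ge0$
$$\delta^tu(c(t))-p(t)c(t)\ge\delta^tu(c)-p(t)c\quad\text{for all }c\ge0, \tag{2}$$
$$w(t)\equiv p(t+1)y(t+1)-p(t)x(t)\ge p(t+1)y-p(t)x\quad\text{for all }(x,y)\in\Omega. \tag{3}$$
The number $w(t)\ge0$ is the present-value wage.

*Lemma 1:* Condition (3) implies $p(t)[x(t)-Az(t)]=0$, and
$$p_{j(k)}(t+1)\le p(t)a_k+w(t)b_k\ \text{ for all }k,\ \text{ with equality if }z_k(t)>0, \tag{4}$$
$$bz(t)=1\ \text{ if }w(t)>0. \tag{5}$$
Conversely, if $z(t)\in Z$ and nonnegative prices and wage satisfy (4) and (5), then (3) holds for $x(t)=Az(t)$ and $y(t+1)=Jz(t)$.

## 3 Optimality of Competitive Programs

### 3.1 Competitive Programs Which Are Not Optimal

Let $p_{\min}(t)$ be the lowest price of a good present at date $t$. Our first result says that a competitive program can fail in only one way.

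*Proposition 1:* A competitive program is optimal if and only if its prices are bounded. If it is not optimal, then

i. $\sum_t\|c(t)\|<\infty$, and $x(t)=Az(t)$ for all large $t$;

ii. $p_{\min}(t)\to\infty$;

iii. there is $N_0$ such that, from some date on, labor is fully employed at least once in every $N_0$ consecutive periods.

The idea is to compare the value of the stock in hand with that of the productive bundle $2\hat y$. Once the former exceeds the latter by enough, profit maximization makes values grow geometrically. This growth must come from wages, and wages pass into the price of everything produced. Consumption is choked off while labor remains at work.

### 3.2 A Criterion Which Is Independent of Preferences

A *sterile plan of length* $N$ consists of $z(0),\dots,z(N-1)$ in $Z$, wages $w(0),\dots,w(N-1)\ge0$, and prices $p(0),\dots,p(N)\ge0$, such that (4) and (5) hold for $t<N$, $Az(t+1)=Jz(t)$ for $t<N-1$, and
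$$p(0)Az(0)>p(0)\hat y. \tag{6}$$
Thus profits are maximized and all output is reinvested, although the initial stock is worth more than a bundle which could support positive consumption forever.

*Theorem 1:* Under Assumptions 1–4, every competitive program from $\tilde y$ is optimal if and only if, for some $N$, there is no sterile plan of length $N$. In particular, the answer is the same for all $(u,\delta,\tilde y)$ satisfying these assumptions.

One direction follows by taking limits in Proposition 1. For the other, we solve finite-horizon problems with a reward for terminal stocks. The horizons and rewards must be chosen so that prices stay bounded at each fixed date, while the influence of the reward survives in the limit.

A *sterile program* is a two-sided sequence of activity vectors in $Z$, wages $w(t)\ge0$ and prices $p(t)>0$, such that (4), (5) and $Az(t+1)=Jz(t)$ hold for all integers $t$, and $p(t)\to0$ as $t\to-\infty$.

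*Lemma 2:* If there is a sterile program, there are sterile plans of every length.

For example, take one good and two processes, with $(a_1,b_1)=(1,1)$ and $(a_2,b_2)=(1/2,2)$. Then $z(t)=(1,0)$ and $p(t)=w(t)=2^t$ form a sterile program.

If we ask for a guarantee that holds whatever the labor coefficients may be, there is a simple answer.

*Corollary 1:* Let $\delta<1$, and fix $A$ and $J$. All competitive programs are optimal for every rational $b\gg0$ if and only if $A_S$ has spectral radius less than one for every technique $S$.

When productive and unproductive techniques coexist, the answer can depend on $b$. We now show how complicated this dependence can be.

### 3.3 Prescribing the Dynamics of Overaccumulation

A *piecewise affine system* consists of the following rational data:

- polytopes $X_1,\dots,X_I\subset[0,1]^d$, given by linear inequalities;
- affine maps $\Phi_i:\mathbf R^d\to\mathbf R^d$ with $\Phi_i(X_i)\subset[0,1]^d$;
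- affine functions $\psi_i$ such that $\psi_i>\psi_{i'}$ on $X_i$ whenever $i'\ne i$.

The last requirement separates the pieces. An *orbit* is a sequence in which every point that has a successor lies in some $X_i$, and is followed by its image under $\Phi_i$.

*Theorem 2:* From a piecewise affine system one can compute a regular technology, satisfying Assumptions 1 and 2, with the following properties.

i. Each good has at most two processes, and each process uses a single produced input. The matrices $A$ and $J$ depend only on $d$ and on a bound for the numbers of pieces and inequalities.

ii. For every $(u,\delta,\tilde y)$ satisfying Assumption 3, there is a non-optimal competitive program from $\tilde y$ if and only if the system has an infinite orbit.

iii. If some non-optimal competitive program is asymptotically periodic, the system has a periodic orbit.

We describe the technology here. Let $R_i$ be the following list of affine functions of $(\xi,\xi')$:

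- the zero function;
- functions $r(\xi)$ such that the inequalities $r\le0$ define $X_i$;
- the $2d$ functions $\pm(\xi'-\Phi_i(\xi))_h$, for $h=1,\dots,d$.

All members of $R_i$ are nonpositive exactly when $\xi\in X_i$ and $\xi'=\Phi_i(\xi)$. Multiplying all the $\psi_i$ by a large constant, we arrange that
$$\psi_{i'}(\xi)+r(\xi,\xi')\le\psi_i(\xi)\quad\text{for }\xi\in X_i,\ \xi'\in[0,1]^d,\ i'\ne i,\ r\in R_{i'}. \tag{7}$$

Let $F_i$ and $f_i$ be the linear parts of $\Phi_i$ and $\psi_i$. Choose a rational $\rho\ge14$ such that $\|\eta F_i-f_i\|\le\rho/2$ for all $i$ and all row vectors $\eta$ with $\|\eta\|\le1/2$. Choose a rational $\varepsilon>0$ such that $\varepsilon|\psi_i+r|\le1/4$ on $[0,1]^{2d}$ for all $i$ and $r\in R_i$. For $s=(\xi,\theta)$ and $s'=(\xi',\theta')$ in $[0,1]^{d+1}$, define the affine functions
$$g_{ir}(s,s')=\varepsilon[\psi_i(\xi)+r(\xi,\xi')]+\theta-\theta'/\rho-1/4. \tag{8}$$
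Their values lie in $[-1,1]$. We call the pairs $(i,r)$, with $r\in R_i$, *gates*. Fix an integer $E$ greater than both $2^{d+1}$ and the number of gates, and put $L=2E+1$.

One good, labeled $0$, is *corn*. A unit of corn is made from $1/2$ unit of corn and $1/4$ unit of labor. There is also a *vertex good* for each vertex $s$ of $[0,1]^{d+1}$. The remaining goods are intermediate goods on *routes*. A route to $s$ is a chain of $L$ processes, its *stages*, the last of which yields $s$. Each stage after the first uses one unit of the preceding stage's output. The routes to $s$ are:

- a *recycling route* from each vertex $s'$, whose first stage uses one unit of good $s'$;
- a *test route* and a *clock route*, whose first stages use $1/2$ unit of corn.

Assign the gates to distinct stages among $1,\dots,E-1$. Stage $E+1$ is the *clock stage*. The labor coefficients are as follows.

| Stage | Recycling route from $s'$ to $s$ | Test route | Clock route |
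|---|---|---|---|
| gate $(i,0)$ | $1+g_{i0}(s,s')/2$ | $30$ | $1/4$ |
| any other gate $(i,r)$ | $1+g_{ir}(s,s')/2$ | $1/2$ | $1/4$ |
| stage $E$ | a number in $[1/2,1]$ | $1/2$ | $1/4$ |
| clock stage | $1$ | $1$ | $5/4$ |
| all other stages | $1/2$ | $1/2$ | $1/4$ |

The numbers at stage $E$ only break ties, and are chosen in the proof.

Finally, we merge routes so that no good has more than two processes. Number the recycling and test routes to $s$ from $1$ to $2^{d+1}+1$. For each $h\ge2$, identify the outputs of stage $E+h$ on routes $1,\dots,h$, together with all their later goods and processes. This is consistent because these routes have the same coefficients after the clock stage. The good $s$ now has two processes, one ending the merged routes and one ending the clock route. Each intermediate good is the input of exactly one process.

Informally, the construction works as follows. Along a non-optimal competitive program only recycling survives in the long run. The holdings of vertex goods then describe a point of the cube, and the labor constraints at the gates say that $g_{ir}\le0$ for successive points. These constraints are convex, so by themselves they cannot impose a piecewise affine law.

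That task falls to the two unused routes. The clock route is unprofitable only if the wage at the clock stage dominates the neighboring wages, and this forces all recycling to proceed in step. The test route is unprofitable only if the wage is positive at *one or another* of the gates $(i,0)$. Labor is fully employed at that gate, so $g_{i0}=0$. The other inequalities $g_{ir}\le0$ then say that the earlier point is the image of the later one under $\Phi_i$.

### 3.4 Undecidability

The following is a variant, of bounded size and with separated pieces, of the results on piecewise affine maps cited in the introduction.

*Lemma 3:* No algorithm decides whether a piecewise affine system with $d=6$, $I=17$, and at most 28 inequalities for each piece has an infinite orbit.

We can now state the principal result.

*Theorem 3:* There are fixed matrices $A$ and $J$, describing a productive technology with at most two processes for each good and one produced input for each process, with the following property. Fix any $(u,\delta,\tilde y)$ satisfying Assumption 3. Then no algorithm, given a rational $b\gg0$ for which the technology is regular, decides whether every competitive program from $\tilde y$ is optimal.

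Since $u$ is not an input to the algorithm, nothing turns on how it is described. One may take $u(c)=\sum_j\sqrt{c_j}$.

*Corollary 2:* For these matrices, any $(u,\delta,\tilde y)$ satisfying Assumption 3, and $b$ ranging over the vectors in Theorem 3, the following hold.

i. No finite Boolean combination of polynomial inequalities in $b$, with rational coefficients, characterizes the optimality of all competitive programs.

ii. The least $N$ in Theorem 1, when it exists, is not bounded by any computable function of $b$.

iii. For some $b$, there are non-optimal competitive programs from $\tilde y$, but none of them is asymptotically periodic.

## 4 Conclusion

In the models studied here, the need for a transversality condition is a property of the technology alone. When the condition is redundant, this can be confirmed by examining plans of some finite length. But no computable length is always enough, and no other algorithm settles the matter. Any sufficient condition for redundancy that can be checked by a terminating procedure must therefore miss some economies in which competition suffices.

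The number of goods in Theorem 3 is large, and we have not tried to reduce it. We do not know whether the question is decidable when only one good has a second process.

## Appendix

*Proof of Lemma 1:* Applying (3) to process $k$ at level $1/b_k$ gives the inequality in (4). Hence
$$w(t)\le[p(t+1)J-p(t)A]z(t)\le w(t)bz(t)\le w(t).$$
Equality throughout gives the remaining assertions. Conversely, under (4) and (5) the profit of $z(t)$ is $w(t)$, and that of any point of $\Omega$ is at most $w(t)$. □

We next collect some estimates. They apply to competitive programs, and also to finite sequences from $\tilde y$ satisfying (2) and (3) for $t<T$, as long as the dates mentioned lie within the horizon.

Choose $\beta>1$ such that $\tilde y$, $Az$ and $Jz$ are at most $\beta\hat y$ for all $z\in Z$. Put
$$B=u(\beta\hat y),\qquad \alpha=\min\{1,\ \min_k\|a_k\|,\ \min_kb_k\},$$
$$P(t)=p(t)\hat y,\qquad \Psi_i(t)=p(t)[y(t)-i\hat y]\quad(i=0,1,2).$$
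Taking $c=0$ in (2) gives
$$0\le p(t)c(t)\le\delta^tB. \tag{9}$$
By (1), $(i\lambda\hat y,i\hat y)\in\Omega$. So (3) yields
$$\Psi_i(t+1)\ge\Psi_i(t)+i(1-\lambda)P(t)-p(t)c(t),\qquad \Psi_0(t+1)\le\Psi_0(t)+w(t). \tag{10}$$
Similarly, if $(y'(t),y'(t+1))\in\Omega$ for $\tau\le t<T$, then
$$p(T)[y(T)-y'(T)]\ge p(\tau)[y(\tau)-y'(\tau)]-\sum_{t=\tau}^{T-1}p(t)c(t). \tag{11}$$
Call a date $t$ *explosive* if $\Psi_2(t)\ge C_0\equiv2\beta B/(1-\lambda)$.

*Lemma 4:* There are constants $\gamma>1$, $N_0$ and $C_1$, independent of the sequence and its horizon, with the following properties. If $t$ is explosive, then so is $t+1$, and
$$\Psi_1(t+1)\ge\gamma\Psi_1(t),\qquad \sum_{\tau=t}^{t+N_0-1}w(\tau)\ge\Psi_1(t),\qquad p_{\min}(t+N_0)\ge\alpha^{N_0}\Psi_1(t). \tag{12}$$
The sum of $p(t)c(t)$ over explosive dates is at most $C_1$. Finally, at every date,
$$2(1-\lambda)P(t)\le\Psi_2(t+1)-\min\{\Psi_2(0),0\}+2B/(1-\lambda). \tag{13}$$

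*Proof:* Always $\Psi_i(t)\le\beta P(t)$. At an explosive date we therefore have $B\le(1-\lambda)P(t)/2$. By (9) and (10), $t+1$ is explosive, and the first inequality of (12) holds with $\gamma=1+(1-\lambda)/(2\beta)$.

Since $\Psi_2(t)\ge0$, we also have $P(t)\le\Psi_1(t)\le\Psi_0(t)\le2\Psi_1(t)$. Choose $N_0$ with $\gamma^{N_0}\ge3$. The wage sum in (12) is then at least $\Psi_0(t+N_0)-\Psi_0(t)\ge\Psi_1(t)$.

A good present at $\tau+1$ was made by a process which broke even, and whose inputs were present at $\tau$. Hence $p_{\min}(\tau+1)\ge\alpha[p_{\min}(\tau)+w(\tau)]$. Iterating gives the last inequality of (12).

Let $p_{\max}(t)$ be the largest of all prices at $t$. At explosive dates it is at most $\Psi_1(t)/\min_j\hat y_j$. By (12), there is a constant $N_1$ such that $p_{\min}(t+N_1)\ge2p_{\max}(t)$ whenever $t$ is explosive. Define
$$\phi(\mu)=\max\{u(c)-\mu\|c\|:0\le c\le\beta\hat y\}\qquad(\mu\ge0),$$
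which takes values in $[0,B]$. By (2), $u(c(t))-\delta^{-t}p(t)c(t)$ is the maximum of $u(c)-\delta^{-t}p(t)c$. So if $\delta=1$ and $t-N_1$ is explosive,
$$u(c(t))-p(t)c(t)\ge\phi(p_{\max}(t)),\qquad u(c(t))-\tfrac12p(t)c(t)\le\phi(p_{\max}(t-N_1)).$$
Subtracting, $p(t)c(t)\le2[\phi(p_{\max}(t-N_1))-\phi(p_{\max}(t))]$. These bounds telescope to at most $2N_1B$, and the first $N_1$ explosive dates contribute at most $N_1B$. So $C_1=3N_1B$ serves when $\delta=1$. When $\delta<1$, (9) allows $C_1=B/(1-\delta)$.

Lastly, $2P(t)\ge-\Psi_2(t)$, so (10) gives $\Psi_2(t+1)\ge\lambda\Psi_2(t)-B$. Thus $\Psi_2(t)\ge\min\{\Psi_2(0),0\}-B/(1-\lambda)$ for all $t$. Substituting in (10) gives (13). □

*Proof of Proposition 1:* We first note the following fact.

(F) If $c(t)\to0$ along an optimal program, then $y(t)\to0$.

For $\delta<1$, the whole stock could be consumed at date $t$. So $u(y(t))\le\sum_{\tau\ge t}\delta^{\tau-t}u(c(\tau))\to0$, and Assumption 3 gives $y(t)\to0$. For $\delta=1$ the premise cannot hold, since a small multiple of $\hat z$ provides constant positive consumption from $\tilde y$.

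Suppose a competitive program has an explosive date. By (12), $p_{\min}(t)$ is eventually bounded below by a growing geometric sequence. This gives ii, and i follows from (9) and Lemma 1. Part iii follows from (12) and (5). By iii, $y(t)$ does not converge to zero, so the program is not optimal by (F).

Suppose there is no explosive date. Then prices are bounded by (13), and it remains to prove optimality. Summing (2) and (3) gives, for any program from any stock $y'(0)$,
$$\sum_{t=0}^T\delta^t[u(c'(t))-u(c(t))]\le p(0)[y'(0)-\tilde y]+p(T)[x(T)-x'(T)]. \tag{14}$$
If $\delta<1$, summing (10) for $i=2$ gives $\sum_tP(t)<\infty$. So $p(T)\to0$, and optimality follows from (14).

If $\delta=1$, we use the value-loss method of Gale (1967). Let $v$ and $S$ be as in the definition of regularity, and let $c^*$ maximize $u$ subject to $vc\le1$. Then $vc^*=1$. By the Kuhn–Tucker theorem and strict concavity, there is $\mu>0$ such that
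$$D(c)=u(c^*)-u(c)+\mu(vc-1)$$
is positive for $c\ne c^*$. Since $vA_S\ll v$, the spectral radius of $A_S$ is below one. The stock $y^*=(I-A_S)^{-1}c^*$ satisfies $b_Sy^*=vc^*=1$, so it sustains $c^*$ forever.

For any program, put
$$\ell(t)=[1-bz(t)]+(vA+b-vJ)z(t)+v[x(t)-Az(t)].$$
The three terms are nonnegative, and $vy(t+1)-vx(t)=1-\ell(t)$. Hence
$$\sum_{t<T}[u(c(t))-u(c^*)]=\mu v[y(0)-y(T)]-\sum_{t<T}[D(c(t))+\mu\ell(t)].$$
Call the program good if the last sum is bounded. Otherwise the left side tends to $-\infty$.

Along a good program, $c(t)\to c^*$, while waste and the levels of processes outside $S$ tend to zero. So $y(t)-y^*=A_S[y(t+1)-y^*]+o(1)$. As $y(t)$ is bounded, $y(t)\to y^*$ and $x(t)\to y^*-c^*$.

Our competitive program is good, by (14) applied to the stationary program from $y^*$. It overtakes every program which is not good. Against a good program from $\tilde y$, the right side of (14) tends to zero. Thus it is optimal. □

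Let $Z_T$ be the polytope of sequences $(z(0),\dots,z(T-1))$ in $Z$ with $Az(t+1)\le Jz(t)$. Let $\hat Z_T$ be its subset on which $Az(0)\le\hat y$.

*Lemma 5:* For every optimal program there are $t\ge1$ and $z'\in\hat Z_t$ with $Jz'(t-1)\gg x(t)$.

*Proof:* If $c(t)\to0$, then $x(t)\to0$ by (F), and the constant sequence $\hat z$ serves. Otherwise there is $\eta>0$ with $\|c(t)\|\ge\eta$ for infinitely many $t$. Fix $N$ with $\lambda^{-N}>\beta$, and put $\epsilon_\tau=[1-(1-\lambda)/\beta]^\tau$. Choose such a date $t>N$ so large that $\epsilon\equiv\epsilon_{t-N}$ satisfies $\epsilon\lambda^{-N}\le\alpha^N\eta$.

For $\tau<t-N$, set $z'(\tau)=(1-\epsilon_{\tau+1})z(\tau)+\epsilon_{\tau+1}\hat z$. Since $(\epsilon_\tau-\epsilon_{\tau+1})y(\tau)\le\epsilon_\tau(1-\lambda)\hat y$, we have
$$Az'(\tau)\le(1-\epsilon_\tau)y(\tau)+\epsilon_\tau\hat y.$$
So these activities lead from $\hat y$ to the stock $(1-\epsilon)y(t-N)+\epsilon\hat y$.

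Because there is no joint production, we can choose, backward in time, vectors $0\le\zeta(\tau)\le z(\tau)$ for $t-N\le\tau<t$, with $J\zeta(t-1)=c(t)$ and $J\zeta(\tau)=A\zeta(\tau+1)$ at earlier dates. They satisfy $b\zeta(\tau)\ge\alpha^N\eta$. For these $N$ dates set
$$z'(\tau)=(1-\epsilon)[z(\tau)-\zeta(\tau)]+\epsilon\lambda^{-(\tau-t+N+1)}\hat z.$$
The inputs are available by (1), and the labor used is at most $1-\alpha^N\eta+\epsilon\lambda^{-N}\le1$. The final output is $(1-\epsilon)x(t)+\epsilon\lambda^{-N}\hat y\gg x(t)$. □

*Proof of Theorem 1:* Suppose a competitive program is not optimal, and fix $N$. All late dates are explosive. Choose dates $t_\nu\to\infty$ such that, for each $t<N$, the vectors $z(t_\nu+t)$ converge to some $\bar z(t)$, and neither their supports nor the sign of $w(t_\nu+t)$ depends on $\nu$.

By Proposition 1.i, $A\bar z(t+1)=J\bar z(t)$ and $y(t_\nu)\to A\bar z(0)$. Fix $\nu$ so large that $t_\nu$ is explosive and $A\bar z(0)\ge y(t_\nu)-\hat y$. The activities $\bar z(t)$ satisfy (4) and (5) at the prices $p(t_\nu+t)$ and wages $w(t_\nu+t)$. They satisfy (6) because $p(t_\nu)[A\bar z(0)-\hat y]\ge\Psi_2(t_\nu)>0$. So there is a sterile plan of length $N$.

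Conversely, suppose there are sterile plans of every length. Replacing $\hat z$ by a smaller rational multiple preserves (1) and (6). We may therefore assume $2\hat y\le\tilde y$, with all constants chosen accordingly. Then $\Psi_2(0)\ge0$ at any prices.

*Step 1: choice of horizons.* For $q\ge0$, let $H_T(q)$ and $\hat H_T(q)$ be the maxima of $qJz(T-1)$ over $Z_T$ and $\hat Z_T$. Put
$$\Delta_T=\max\{H_T(q)-\hat H_T(q):q\ge0,\ \|q\|=1\}.$$
Inequality (11) uses only (3). It therefore applies to a sterile plan, with $c(t)=0$, and together with (6) it shows that $\Delta_T>0$.

We claim that $\Delta_T\ge K^{-T}$ for a constant $K\ge1$. By the minimax theorem,
$$\Delta_T=\max_{z\in Z_T}\ \min\{\omega: z'\in\hat Z_T,\ Jz'(T-1)+\omega e\ge Jz(T-1)\}.$$
The inner minimum is convex in $z$, so the maximum is attained at a vertex of $Z_T$. After the denominators of $A$, $b$ and $\hat y$ are cleared, every constraint row in these problems is an integer vector of length at most some $K_0$, independent of $T$. By Cramer's rule and Hadamard's inequality, the vertex has a common denominator at most $K_0^{mT}$. The same argument for the inner linear program shows that $\Delta_T$ is rational, with denominator at most $K_0^{2mT+1}$. This proves the claim.

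Hence $(2K)^T\Delta_T\to\infty$. For infinitely many $T$, this quantity is at least as large as all its predecessors, and we consider only those $T$. Put
$$C_2=\frac{C_0+2B/(1-\lambda)}{2(1-\lambda)},\qquad \Lambda=\beta C_2+2B+C_1+1.$$
Scale a maximizer in the definition of $\Delta_T$ to obtain $q_T$ with $\|q_T\|=\Lambda/\Delta_T$. Then
$$H_T(q_T)-\hat H_T(q_T)=\Lambda,\qquad H_{T-t}(q_T)-\hat H_{T-t}(q_T)\le\Lambda(2K)^t\quad(0\le t<T). \tag{15}$$

*Step 2: passage to the limit.* Maximize $\sum_{t<T}\delta^tu(c(t))+q_Ty(T)$ over $c(t)\ge0$ and $z(t)\in Z$, subject to $c(t)+Az(t)\le y(t)$, where $y(0)=\tilde y$ and $y(t+1)=Jz(t)$. Slater's condition holds at $c(t)=0$, $z(t)=\hat z$. The Kuhn–Tucker multipliers, together with $p^T(T)=q_T$, make a solution satisfy (2) and (3) for $t<T$. We mark this solution by the superscript $T$.

Suppose $t<T$ is explosive for it. Apply (11) to a path which starts from $\hat y$ at date $t$ and attains $\hat H_{T-t}(q_T)$. Since $q_Ty^T(T)\le H_{T-t}(q_T)$, Lemma 4 and (15) give
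$$\Psi^T_2(t)\le\Psi^T_1(t)\le C_1+\Lambda(2K)^t.$$
At other dates $\Psi_2^T(t)<C_0$. By (13), $p^T(t)$ is therefore bounded in $T$ for each fixed $t$. Along a subsequence, quantities and prices converge at every date. The limit is a competitive program from $\tilde y$.

*Step 3: the limit is not optimal.* Suppose it is. By the proof of Proposition 1 it has no explosive date. So, for large $T$ in the subsequence, date $1$ is not explosive for the $T$-period solution. Let $\tau<T$ be the last date such that $\tau+1$ is not explosive for that solution. By (13), $P^T(\tau)\le C_2$. By (9) and Lemma 4,
$$\sum_{t=\tau}^{T-1}p^T(t)c^T(t)\le2B+C_1.$$
Apply (11) from date $\tau$ to a path attaining $H_T(q_T)$, whose stocks may be taken to be at most $\beta\hat y$. This gives
$$q_Ty^T(T)\ge H_T(q_T)-\beta C_2-2B-C_1=\hat H_T(q_T)+1. \tag{16}$$

On the other hand, Lemma 5 provides a fixed $t$ and $z'\in\hat Z_t$ with $Jz'(t-1)\ge x^T(t)$ for all large $T$ in the subsequence. Following $z'$ by $z^T(t),\dots,z^T(T-1)$ gives an element of $\hat Z_T$. Thus $q_Ty^T(T)\le\hat H_T(q_T)$, contradicting (16). □

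*Proof of Lemma 2:* Put $x(t)=y(t)=Az(t)$. By Lemma 1, (10) holds with $c(t)=0$, so $\Psi_1(t)$ is strictly increasing. It tends to zero as $t\to-\infty$. Hence $\Psi_1(0)>0$, which is (6). □

*Proof of Corollary 1:* Suppose every $A_S$ has spectral radius below one. Among the vectors $e(I-A_S)^{-1}$, let $v$ have the largest norm. If $va_k+1>v_{j(k)}$ for some $k$, substituting process $k$ gives a technique $S'$ with $e>v(I-A_{S'})$. Then $e(I-A_{S'})^{-1}>v$, a contradiction. Hence $vA\le\lambda'vJ$ for some $\lambda'<1$.

Along a non-optimal competitive program, Proposition 1.i would now give $vy(t)\le\lambda'vy(t+1)+o(1)$. Thus $y(t)\to0$, contrary to Proposition 1.iii.

Suppose instead that some $A_S$ has spectral radius at least one. Let $\hat A$ be the square matrix whose $j$-th column is $\sum_{j(k)=j}\hat z_ka_k/\hat y_j$. Its spectral radius is below one by (1). So some convex combination of $\hat A$ and $A_S$ has spectral radius one, and its Frobenius eigenvector yields $z>0$ with $Az=Jz$.

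Take a rational $\rho>\max\{1,\max_k\|a_k\|\}$, put $b_k=\rho-\|a_k\|$, and scale $z$ so that $bz=1$. With $p(t)=\rho^te$ and $w(t)=\rho^t$, the constant activity vector $z$ gives a sterile program. Now apply Lemma 2 and Theorem 1. □

*Proof of Theorem 2:* The construction of Sect. 3.3 is effective, and Assumption 1 and part i are immediate from it.

*Step 1: productivity and regularity.* In a technique which makes every vertex good by its clock route, every good traces back to corn in finitely many steps. Its input matrix has spectral radius $1/2$, so Assumption 2 holds.

Give corn the labor value $1/2$, and each vertex good the value $(E+3)/2$. Define the total of a route as the value of its initial input plus all its labor. The total of a clock route is exactly $(E+3)/2$, and all other totals are larger. Choose rational coefficients at stage $E$ so that routes to the same vertex have distinct totals. Value the intermediate goods, stage by stage, at their least cost. Wherever a good has two processes, their costs then differ. So the technology is regular.

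*Step 2: an infinite orbit gives a sterile program.* By compactness, an infinite orbit yields a two-sided orbit. Index it backward in time, so that for all integers $\kappa$
$$\xi(\kappa)\in X_{i(\kappa)},\qquad \xi(\kappa-1)=\Phi_{i(\kappa)}(\xi(\kappa)).$$
Let $\theta(\kappa)$ be the bounded solution of
$$\theta(\kappa)=\theta(\kappa-1)/\rho+1/4-\varepsilon\psi_{i(\kappa)}(\xi(\kappa)).$$
The forcing term lies in $[0,1/2]$, so $\theta(\kappa)\in[0,1]$. Put $\bar s(\kappa)=(\xi(\kappa),\theta(\kappa))$. By (7) and (8), $g_{ir}(\bar s(\kappa),\bar s(\kappa-1))\le0$ at every gate. Equality holds when $i=i(\kappa)$ and $r$ is either zero or one of $\pm(\xi'-\Phi_i(\xi))_h$.

Divide time into consecutive blocks of $L$ periods, indexed by $\kappa$. Let $\pi_\kappa$ be a probability distribution on the vertices with mean $\bar s(\kappa)$. In block $\kappa$, operate the recycling route from $s'$ to $s$ at level $\pi_\kappa(s)\pi_{\kappa-1}(s')$. Then $Az(t+1)=Jz(t)$. Since $g_{ir}$ is affine, employment at gate $(i,r)$ is $1+g_{ir}(\bar s(\kappa),\bar s(\kappa-1))/2\le1$. Employment is one at the clock stage and at most one elsewhere.

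To define wages, choose row vectors with $\|\eta(\kappa)\|\le1/2$ and
$$\rho\,\eta(\kappa+1)=\eta(\kappa)F_{i(\kappa)}-f_{i(\kappa)}. \tag{17}$$
The choice of $\rho$ makes the recursion preserve this ball, so a two-sided solution exists by compactness. In block $\kappa$, with $i=i(\kappa)$, let the wage be

- $\rho^\kappa\max\{\pm\eta_h(\kappa),0\}$ at the gate $(i,\pm(\xi'-\Phi_i(\xi))_h)$;
- $\rho^\kappa(1-\|\eta(\kappa)\|)$ at the gate $(i,0)$;
- $12\rho^\kappa$ at the clock stage, and zero elsewhere.

Then (5) holds, and the gate wages in block $\kappa$ add up to $\rho^\kappa$.

The wage bill in block $\kappa$ of the recycling route from $s'=(\xi',\theta')$ to $s=(\xi,\theta)$ is
$$13\rho^\kappa+\tfrac12\rho^\kappa\{\varepsilon\psi_i(\xi)+\varepsilon\eta(\kappa)[\xi'-\Phi_i(\xi)]+\theta-\theta'/\rho-1/4\}.$$
By (17), this equals
$$e_\kappa+G_\kappa(s)-G_{\kappa-1}(s'),\qquad\text{where }G_\kappa(s)=\tfrac12\rho^\kappa[\theta-\varepsilon\rho\,\eta(\kappa+1)\xi], \tag{18}$$
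and the number $e_\kappa$ does not depend on $s$ or $s'$.

A *history* of a good at a date specifies a process which makes it, a process which makes that process's input, and so on into the infinite past. Its cost is the total wage bill per unit of the good. Let $p_j(t)$ be the infimum of the costs of the histories of good $j$ at date $t$. Wages are summable toward the past, input coefficients are $1$ or $1/2$, and any $L$ consecutive periods include a positive wage. So prices are finite and positive, they tend to zero as $t\to-\infty$, and they satisfy the inequalities in (4).

It remains to show that the processes in use break even. Consider a vertex good $s$ at the end of block $\kappa$. The terms in (18) telescope, and $G_\kappa\to0$ as $\kappa\to-\infty$. So all histories of $s$ which consist only of recycling routes have the same cost. As $\rho\ge14$, this cost is at most
$$12\rho^\kappa+\tfrac32\rho^\kappa+\tfrac32\cdot\frac{13\rho^\kappa}{\rho-1}\le15\rho^\kappa.$$
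In block $\kappa$ alone, the clock route costs at least $\frac54\cdot12\rho^\kappa=15\rho^\kappa$, and the test route costs at least $30\cdot\frac12\rho^\kappa=15\rho^\kappa$.

Any other history of $s$, traced backward, enters one of these two routes at the end of some block. Replacing that part of it by pure recycling does not raise its cost. So every pure recycling history is a cheapest history. The same is then true of the history it induces for each good along the way. Hence each process in use breaks even, and we have a sterile program. Lemma 2 and Theorem 1 give a non-optimal competitive program.

*Step 3: a non-optimal competitive program gives an infinite orbit.* We first show that, for all large $t$,
$$p_j(t)>p_0(t)/2\quad\text{for every good }j\ne0\text{ present at }t. \tag{19}$$
We claim that $p_j(t)\ge p_0(t)-p_0(0)$ for such goods at all dates. This is clear at $t=0$. By (4), $p_0(t+1)\le p_0(t)/2+w(t)/4$, and all labor coefficients are at least $1/4$. If $j$ is made from corn at date $t$, then $p_j(t+1)\ge p_0(t+1)$. If it is made from another good, induction gives
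$$p_j(t+1)\ge p_0(t)-p_0(0)+w(t)/4\ge p_0(t+1)-p_0(0).$$
This proves the claim, and (19) follows because $p_{\min}(t)\to\infty$.

Let $Y(t)$ be the total stock of goods other than corn. Let $\chi(t)$ be the total level of the first stages of the test and clock routes. By Proposition 1.i, for large $t$,
$$Y(t+1)\ge Y(t)+\chi(t)-\|c(t)\|,\qquad y_0(t)=c_0(t)+\tfrac12\chi(t)+\tfrac12y_0(t+1).$$
Stocks are bounded and consumption is summable. Hence $\chi(t)\to0$, and then $y_0(t)\to0$.

Choose $t_\nu\to\infty$ such that $\bar z(t)=\lim_\nu z(t_\nu+t)$ exists for every integer $t$. Then $A\bar z(t+1)=J\bar z(t)$, and $\bar z$ uses no corn. Each intermediate good is the input of just one process, so $\bar z$ is a sum of flows along complete recycling routes. Let $M(t)$ be the total level of the routes started at date $t$. Then $M(t+L)=M(t)$. By Proposition 1.iii, $M$ is not identically zero.

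Suppose $M(t)>0$, and take a recycling route, from $s'$ to $s$, which is started in $\bar z$ at $t$. For large $\nu$, the actual program operates all its stages at the corresponding dates, so they all break even. Write $\ell_l$ for its labor coefficients and $w_l=w(t_\nu+t+l-1)$, for $l=1,\dots,L$. Let $\ell'_l$ be the coefficients of either the test or the clock route to $s$. Summing (4) along the two routes gives
$$p_{s'}(t_\nu+t)+\sum_l\ell_lw_l=p_s(t_\nu+t+L)\le\tfrac12p_0(t_\nu+t)+\sum_l\ell'_lw_l.$$
By (19), $\sum_l(\ell'_l-\ell_l)w_l>0$. For the clock route, $\ell'_l-\ell_l$ is $1/4$ at the clock stage and at most $-1/4$ elsewhere. For the test route it is nonpositive except at the gates $(i,0)$. Consequently, for large $\nu$,
$$w_{E+1}>\sum_{l\ne E+1}w_l,\qquad\text{and the wage is positive at some gate }(i,0). \tag{20}$$

If $M$ were positive on two residue classes modulo $L=2E+1$, we could choose dates in these classes at distance at most $E$. The clock date of each route would then fall within the span of the other. By (20), each of the two clock wages would exceed the other, which is impossible. So $M$ is positive on exactly one class, and we use it to divide time into blocks.

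By (20) and (5), labor is fully employed in $\bar z$ at the clock stage. Hence $M=1$ on this class. The stocks of vertex goods at the end of block $\kappa$ thus form a probability distribution, whose mean we denote by $\bar s(\kappa)=(\xi(\kappa),\theta(\kappa))$.

Employment at gate $(i,r)$ in block $\kappa$ is $1+g_{ir}(\bar s(\kappa),\bar s(\kappa-1))/2$, so all these values of $g_{ir}$ are nonpositive. By (20), some gate $(i,0)$ of the block has a positive wage for infinitely many $\nu$. By (5), $g_{i0}=0$ for this $i$. Then, for every $r\in R_i$,
$$\varepsilon\, r(\xi(\kappa),\xi(\kappa-1))=g_{ir}-g_{i0}\le0.$$
That is, $\xi(\kappa)\in X_i$ and $\xi(\kappa-1)=\Phi_i(\xi(\kappa))$. So $\xi(0),\xi(-1),\xi(-2),\dots$ is an infinite orbit, which completes the proof of ii.

If the program is asymptotically periodic, the limiting stocks are periodic, and so is this orbit. This proves iii. □

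*Proof of Lemma 3:* A deterministic one-tape Turing machine is *immortal* if it runs forever from some state and some tape, where the contents of the infinite tape are unrestricted. Hooper (1966) proved that no algorithm decides whether a machine is immortal.

We may assume that the tape symbols are $0$ and $1$. To see this, enlarge the alphabet to $2^h$ symbols, halting on the new ones, and simulate each step on a block of $h$ binary cells. From any configuration, the binary machine either halts or reaches the start of a simulated step in bounded time. So immortality is unaffected.

Let the states be $0,\dots,Q-1$. Form a word $W$ by concatenating one entry for each pair of state $q$ and symbol $a$, in the order of $2q+a$. If the machine halts on this pair, the entry is a halting letter. If it writes $a'$, moves in direction $\sigma$, and enters $q'$, the entry is $q'$ copies of the letter $+$ followed by the letter $(a',\sigma)$. There are six letters, which we number $0,\dots,5$.

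A number $x\in[0,1]$ serves as a stack. Its top letter is $a$ if $x\in[2a/11,(2a+1)/11]$. Popping that letter replaces $x$ by $11x-2a$, and pushing $a$ replaces $x$ by $(x+2a)/11$. Successive pops associate a finite or infinite word with each $x$, and pushing prefixes a letter to that word. Every infinite word arises in this way.

We use six real registers: a line number in $[1,5]$, a counter $C\in[0,2Q]$, a timer in $[0,|W|]$, and three stacks called Left, Right and Table. The scanned cell is on top of Right. Consider these instructions.

1. Pop a bit $a$ from Right and replace $C$ by $2C+a$. Set Table to a fixed rational whose word begins with $W$, and set the timer to $|W|$. Go to 2.
2. If $C=0$, go to 4. If $C\ge1$, go to 3.
3. Pop a letter from Table and lower the timer by one. Unless the letter is $+$, lower $C$ by one. Go to 2.
4. Pop a letter from Table and lower the timer by one. On $+$, raise $C$ by one and go to 4. On $(a',\text{right})$, push $a'$ on Left and go to 1. On $(a',\text{left})$, push $a'$ on Right and go to 5.
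5. Pop a bit from Left, push it on Right, and go to 1.

A point has no successor if no listed case applies, or if a register would leave its range. There are $2+2+6+5+2=17$ cases, and each acts by a rational affine map. The domain of a case is defined by the line number, a closed interval for one tested register, and the requirement that the point and its image be in range. This takes at most 28 inequalities.

The cases of one line use disjoint closed intervals of the same register. They are therefore separated by the affine pieces of a convex function of that register, with kinks in the gaps. To the functions for line $l$, add a large multiple of $2l\xi_1-l^2$, where $\xi_1$ is the line register. This separates different lines as well, and gives the $\psi_i$. Rescaling the registers to $[0,1]$ yields a piecewise affine system.

Started at line 1 with $C=q$, the instructions discard $2q+a$ entries of $W$, carry out the next entry, and return to line 1 with $C=q'$, unless that entry halts. So an immortal machine gives an infinite orbit.

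Conversely, an infinite orbit visits line 1 infinitely often. Indeed, every cycle of instructions avoiding line 1 lowers the timer. After a visit, the timer ensures that only letters of $W$ are read. The orbit can leave lines 2 and 3 only after discarding a whole number of entries. At the next visit to line 1, $C$ is therefore a state of the machine. From then on the orbit simulates the machine on the bits in Left and Right. If either word ends, or reaches a letter which is not a bit, that position is never read, and the tape may be completed arbitrarily. So the machine is immortal. □

*Proof of Theorem 3:* Apply Theorem 2, with one fixed $E$, to the systems of Lemma 3. The matrices $A$ and $J$ are the same for all of them, and $b$ is computed from the system. By Theorem 2.ii, an algorithm of the kind described would decide whether the system has an infinite orbit. This contradicts Lemma 3. □

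*Proof of Corollary 2:* Part i is immediate from Theorem 3.

For a given $N$, the existence of a sterile plan is a first-order statement about finitely many real numbers, with rational coefficients. It is therefore decidable (Tarski, 1951). An initial segment of a sterile plan is sterile. So a computable bound on the least $N$ would, by Theorem 1, contradict Theorem 3. This proves ii.

By compactness, a system with no infinite orbit has no orbit of some finite length. This can be discovered by a search using linear programming, and so can the existence of a periodic orbit. By Lemma 3, there is a system of the stated size for which neither search ends. It has an infinite orbit but no periodic orbit. Parts ii and iii of Theorem 2 now give iii. □
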